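# Learning the Slice Metric: Oracle-Efficient Tucker Completion under Unknown Slice Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study completion of an $n\times n\times n$ tensor of multilinear rank at most $r$ from a Poisson sample of about $pn^3$ noisy entries. The noise is independent and sub-Gaussian, and its level is a product of three unknown positive factors, one for each slice through the entry. We show that the slice-norm preconditioner of Zhang, Bian, Zhang and Cai, compounded across iterations and combined with spectral steps, learns these factors. For every such tensor, $n^{3/2}\operatorname{poly}(r,\log n,1/\delta)$ samples determine the noise levels to relative error $\delta$, outside $\delta n$ slices. If the tensor measured in noise units is $\mu$-incoherent and above the usual spectral threshold, a further $\operatorname{poly}(\mu)$ factor in samples gives risk within $1+\delta$ of the Cramér–Rao bound of an oracle that knows the noise levels. The risk is taken on an event of high probability. Under a stronger signal condition, the same bound holds without incoherence outside $\delta n$ slices per mode. The sample size has no further dependence on the condition number or on the range of the noise levels.

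## 1. Introduction

The slices of a data tensor are often sensors, spectral bands, users or frames, and they are seldom equally reliable. We consider the problem of estimating $\mathcal X_*\in\mathbb R^{n\times n\times n}$, of multilinear rank $\boldsymbol r=(r_1,r_2,r_3)$, from observations

$$y_o=\mathcal X_*(e_o)+\sigma(e_o)z_o,\qquad \sigma(i,j,k)=a_1(i)a_2(j)a_3(k)>0. \tag{1}$$

Each entry is observed an independent $\mathrm{Poisson}(p)$ number of times, with $p\le1$. This is uniform sampling with replacement. The $z_o$ are i.i.d., with mean zero, variance one and sub-Gaussian norm bounded by a fixed constant. The factors $a_l$ are unknown.

An oracle that knew $\sigma$ would solve

$$\min_{\mathcal X}\ \sum_o\big(y_o-\mathcal X(e_o)\big)^2/\sigma(e_o)^2\quad\text{s.t. }\operatorname{rank}(\mathcal X)=\boldsymbol r. \tag{2}$$

Imitating it is difficult because a large slice may contain either a strong signal or strong noise. Separating the two requires a good fit, and a good fit requires the weights. Wrong intermediate weights can also destroy incoherence.

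### 1.1. Related Works

Polynomial-time methods for noisy tensor completion use about $n^{3/2}$ samples, which is conjectured to be necessary (Barak & Moitra, 2016). The closest results form two groups.

The first group uses unweighted residuals. Xia, Yuan & Zhang (2021) obtained near-optimal rates for incoherent Tucker tensors. Cai, Poor & Chen (2023) and Ma & Xia (2024) developed inference that remains valid under heteroskedastic noise, with optimality guarantees for equal variances. Li, Simchi-Levi & Sun (2026) study efficiency when the information in an entry is determined by a link function.

The second group estimates noise structure. Franks et al. (2021) and He & Cheng (2026) estimate Kronecker covariances from fully observed, centered tensors. Landa et al. (2026) equalize unknown variances in data matrices. Tang et al. (2026) normalize slices under multinomial sampling, where the mean determines the variance. Ritscher & Llosa-Vite (2026) fit a CP mean together with a low-rank precision tensor. We know of no result that attains the risk of (2) with unknown $\sigma$ near $n^{3/2}$ samples.

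Our starting point is the preconditioned Riemannian gradient descent (PRGD) method of Zhang, Bian, Zhang & Cai (2025). It divides each slice of the gradient by $(\epsilon+\text{squared slice norm})^{1/6}$. Their noiseless analysis shows that linear convergence survives this change, and they leave the noisy theory open. Since PRGD keeps the unweighted objective, it also keeps its stationary points. We ask:

*Can a metric built from residual slice norms improve the estimate itself, up to the accuracy of an oracle that knows the noise levels?*

Several tools below have earlier sources.

- Discarding a few rows in place of assuming incoherence is due to Kelner et al. (2023), for matrices.
- Lowering leverage by reweighting appears in Cohen et al. (2015) and Wang, Zhang & Zhang (2014).
- Diagonal deletion follows Montanari & Sun (2018) and Xia & Yuan (2019).
- Reconstruction from a pivot block is related to Zhang (2019).
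- Debiasing followed by one power iteration follows Ma & Xia (2024).

### 1.2. Our Contributions

- *The metric learns the noise.* For every low-multilinear-rank tensor and every product profile, our iteration finds $1/\sigma$ outside a small fraction of slices (Theorem 4.1). It reuses one sample, so the dynamic range affects only the running time.
- *Oracle risk.* For $\mathcal X_*/\sigma$ incoherent and above the spectral threshold, we attain the Gaussian oracle's risk, including its leading constant (Theorem 4.2 and Proposition 4.4).
- *No incoherence at higher signal strength.* If the signal stays strong after any few slices are deleted, the same upper bound holds outside a few slices.

The sample size is a large, unoptimized polynomial in the rank and the accuracy.

**Notations.** We put $r=\max_l r_l$ and assume $n\ge3$. Products and quotients of tensors are entrywise. A *product tensor* has the form $w_1\otimes w_2\otimes w_3$, and a *box* is a product of three index sets. A bound holds *off* a set of slices if it holds at every entry lying in none of them. The letters $C,c$ denote large and small constants, and $\ell=C\log n$.

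## 2. Preliminaries

### 2.1. Tensor Operations and Tucker Format

We write $\mathscr M_l$ for the mode-$l$ unfolding, $\times_l$ for the mode product and $\lambda_j$ for the $j$-th largest singular value. The tensors of multilinear rank $\boldsymbol r$ form a manifold $\mathbb M_{\boldsymbol r}$ of dimension

$$d=r_1r_2r_3+\sum_l r_l(n-r_l).$$

The HOSVD truncation $\mathscr H_r$ to rank $(r,r,r)$ has error at most $\sqrt3$ times the best possible (De Lathauwer et al., 2000). The *$\varrho$-leverage* of a row $\boldsymbol m^\top$ of an unfolding $\boldsymbol M$ is $\boldsymbol m^\top(\boldsymbol M^\top\boldsymbol M+\varrho^2\boldsymbol I)^{-1}\boldsymbol m$.

### 2.2. Incoherence and Signal Strength

The signal in noise units is $\mathcal S=\mathcal X_*/\sigma$. It has the same multilinear rank as $\mathcal X_*$.

**Definition 2.1.** Let $\boldsymbol U_l$ be the orthonormal factors of $\mathcal S$. Set

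$$Incoh(\mathcal S)=\max_l\sqrt{n/r_l}\,\|\boldsymbol U_l\|_{2,\infty},\qquad \lambda(\mathcal S)=\min_l\lambda_{r_l}(\mathscr M_l\mathcal S).$$

The robust strength $\lambda^{(\delta)}(\mathcal S)$ is the minimum of $\lambda_{r_l}(\mathscr M_l(\mathcal S|_{\mathbb B}))$ over $l$ and over boxes $\mathbb B$ omitting at most $\delta n$ slices per mode.

## 3. Completion with a Learned Metric

Random thinning divides the observations into independent Poisson batches.

### 3.1. Data-Driven Metric

Fix a batch of rate $q$, an iterate $\mathcal X$ and a positive product weight $w$. Define

$$g_o=w(e_o)\big(y_o-\mathcal X(e_o)\big),\qquad s_{l,i}^2=\frac1{qn^2}\sum_{o\in\text{slice }(l,i)}g_o^2,\qquad \operatorname{rms}(g)^2=\frac1{qn^3}\sum_og_o^2 .$$

We absorb the PRGD factors into the weights:

$$w'_l(i)=w_l(i)\,(\epsilon+s_{l,i}^2)^{-1/6}. \tag{3}$$

With $\varphi(x)=x-1-\log x\ge0$, the imbalance of the slices is $\Delta=n^{-1}\sum_{l,i}\varphi(\epsilon+s_{l,i}^2)$.

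**Proposition 3.1.** *After (3), the new residuals satisfy $\operatorname{rms}(g')\le1$, and*

$$n^{-3}\sum_e\log\frac{w'(e)}{w(e)}=\frac\Delta6-\frac{\epsilon+\operatorname{rms}(g)^2-1}{2}.$$

Thus the exponent $1/6$ makes (3) a regularized step of generalized iterative scaling (Darroch & Ratcliff, 1972).

### 3.2. Learning the Metric

Given an accuracy $\alpha$, put

$$\epsilon=c\alpha^4,\quad \eta=\frac{c\epsilon}{\log n},\quad H=\frac{3\ell}{\eta^{3/2}\sqrt\epsilon},\quad \gamma=\frac{c\epsilon^2}{H^2},\quad \varrho=\frac{\gamma\sqrt\epsilon}{15}\Big(\frac{\gamma n}{12r}\Big)^{3/2}.$$

The parameters $h$ and $K$ are fixed powers of $r\log n/\alpha$, chosen in Lemma A.3.

**Algorithm 1** (Metric learning). Use one batch of rate $q=Kn^{-3/2}$. Start from $\mathcal X=0$ and the constant $w$ for which $\max_o|g_o|=\gamma/(8r^3)$. Repeat:

1. Let $\mathcal G(e)=q^{-1}\sum_{e_o=e}g_o$. Let $\boldsymbol Q_l$ hold the top $2r$ eigenvectors of the off-diagonal part of $\mathscr M_l(\mathcal G)\mathscr M_l(\mathcal G)^\top$. Zero its rows of squared norm above $h/n$ to get $\widetilde{\boldsymbol Q}_l$. Set $\mathcal Y=\mathcal G\times_{l=1}^3\widetilde{\boldsymbol Q}_l\widetilde{\boldsymbol Q}_l^\top$ and $\mathcal W=w\mathcal X+\mathcal Y$.
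2. While a slice of $\mathcal W$ has $\varrho$-leverage above $n^{-0.9}/2$, halve that slice and its weight.
3. Set $\mathcal X=\mathscr H_r(\mathcal W)/w$.
4. While some $|g_o|>H\sqrt\epsilon$, halve the three weights of $e_o$.
5. If $\Delta\le24\epsilon$, output $(\mathcal X,w)$. Otherwise apply (3).

Steps 2 and 4 replace trimming. They never delete a slice, so a weight lowered in one round can recover later.

### 3.3. Extension to All Slices

Algorithm 1 may be wrong on a few unidentified slices. We repair them by regression on random pivots. Given $\mu\ge1$ and $\delta$, put

$$m=\lceil C\mu^2r^2/\delta\rceil,\qquad m'=\lceil Cr^4m^2/\delta^2\rceil,\qquad \alpha=c/m'.$$

**Algorithm 2** (Extension). Take $(\mathcal X,w)$ from Algorithm 1 and a fresh batch of rate $\delta p$. Perform $\lceil C\log n\rceil$ trials:

1. Draw a list $P_l$ of $m$ independent uniform pivots in each mode.
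2. For slice $(1,i)$, take its next $m'$ observations and multiply them by $w_2w_3$ to form $\boldsymbol y$. Let $\widehat{\boldsymbol A}$ be the submatrix of $\mathscr M_1(w\mathcal X)$ with rows $P_1$ and these $m'$ columns. With a large constant $C_0$, set
$$\boldsymbol k=(\widehat{\boldsymbol A}\widehat{\boldsymbol A}^\top+\boldsymbol I)^{-1}\widehat{\boldsymbol A}\boldsymbol y,\qquad t=\max\Big\{\frac{\|\boldsymbol y-\widehat{\boldsymbol A}^\top\boldsymbol k\|}{\sqrt{m'}},\frac{\|\boldsymbol k\|}{C_0\sqrt r}\Big\}.$$
Treat the other modes in the same way.
3. Stack the vectors $\boldsymbol k^\top$ of mode $l$ into $\boldsymbol K_l$. Form the candidate $(w\mathcal X)(P_1,P_2,P_3)\times_{l=1}^3\boldsymbol K_l$.

Output the entrywise median $\mathcal X^0$ of the candidates. Also output $\tau=\tau_1\otimes\tau_2\otimes\tau_3$, where $\tau_l(i)$ is the $0.9$-quantile of that slice's values of $t$.

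### 3.4. Estimation in the Learned Metric

For a fresh batch of rate $p'$, define

$$\mathcal T(e)=\frac1{\tau(e)}\Big[\mathcal X^0(e)+\frac1{p'}\sum_{e_o=e}\big(y_o-\mathcal X^0(e)\big)\Big].$$

**Algorithm 3** (Refinement). Form $\mathcal T_1,\mathcal T_2,\mathcal T_4$ at rate $\delta p$ and $\mathcal T_3$ at rate $(1-5\delta)p$.

1. Let $\boldsymbol V_l$ hold the top $r_l$ eigenvectors of the symmetric part of $\mathscr M_l(\mathcal T_1)\mathscr M_l(\mathcal T_2)^\top$.
2. Let $\boldsymbol\Pi_l$ project onto the top $r_l$ left singular vectors of $\mathscr M_l(\mathcal T_3\times_{j\ne l}\boldsymbol V_j^\top)$.
3. Output $\widehat{\mathcal X}=\tau\cdot(\mathcal T_4\times_{l=1}^3\boldsymbol\Pi_l)$.

## 4. Recovery Guarantee

Let $R=2+\max_o|y_o|/\min_e\sigma(e)$. The first result assumes only a rank bound on the signal.

**Theorem 4.1.** *Let $\alpha\in(0,1/2)$ and $(r\log n/\alpha)^Cn^{-3/2}\le p\le1$. With probability at least $1-n^{-10}$, the following holds simultaneously for all $\mathcal X_*$ of multilinear rank at most $(r,r,r)$ and all positive product tensors $\sigma$. Algorithm 1 stops within $C\alpha^{-4}\log(nR)$ rounds, and off at most $\alpha n$ slices,*

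$$|w\sigma-1|\le\alpha,\qquad|\mathcal X-\mathcal X_*|\le\alpha\sigma .$$

Our main result converts this into a sharp risk bound.

**Theorem 4.2.** *Let $\mathcal X_*\in\mathbb M_{\boldsymbol r}$ with $\boldsymbol r$ known. Let $\delta\in(0,1/2)$, $\mu\ge1$ and*

$$(\mu r\log n/\delta)^Cn^{-3/2}\le p\le1 .$$

*Assume one of the following:*

*(a) $Incoh(\mathcal S)\le\mu$ and $\lambda(\mathcal S)\ge Cr\delta^{-3/2}(\log n)^3\,n^{3/4}p^{-1/2}$;*

*(b) $\lambda^{(\delta)}(\mathcal S)\ge\delta n^{3/2}$, in which case one may take $\mu=1$.*

*Run Algorithms 1–3 with $c\delta$ in place of $\delta$. There are a deterministic box $\mathbb B$ and an event $\mathsf E$ of probability at least $1-n^{-5}$ such that*

$$\mathbb E\Big[\mathbf 1_{\mathsf E}\sum_{e\in\mathbb B}\frac{(\widehat{\mathcal X}(e)-\mathcal X_*(e))^2}{\sigma(e)^2}\Big]\le(1+\delta)\frac dp .$$

*In case (a), $\mathbb B$ contains every entry. In case (b), it omits at most $\delta n$ slices per mode. On $\mathsf E$, the method uses $\operatorname{poly}(n,\log R)$ real operations and matrix decompositions.*

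The order $n^{3/4}p^{-1/2}$ in (a) is the signal strength that existing polynomial-time methods require with equal variances (Ma & Xia, 2024). The link between the two theorems is the following lemma.

**Lemma 4.3.** *Under the hypotheses of Theorem 4.2, with $\delta$ below a small constant, Algorithm 2 gives with probability at least $1-2n^{-10}$*

$$|\mathcal X^0-\mathcal X_*|\le\delta\tau\ \text{ and }\ \sigma\le(1+C\delta)\tau\ \text{ everywhere},\qquad \tau\le(1+C\delta)\sigma\ \text{ on }\mathbb B.$$

The constant in case (a) cannot be improved, even by the oracle.

**Proposition 4.4.** *Suppose the noise is Gaussian and $\sigma$ is known. Put $d'=d-r_1r_2r_3$ and $\rho=\delta^{-1}\sqrt{d'/p}$, with $\delta<1/2$ and $\rho\le\delta\lambda(\mathcal S)$. Every estimator satisfies*

$$\sup_{\mathcal S'\in\mathbb M_{\boldsymbol r},\ \|\mathcal S'-\mathcal S\|_F\le2\rho}\mathbb E_{\mathcal S'}\|\widehat{\mathcal S}-\mathcal S'\|_F^2\ge(1-13\delta^2)\frac{d'}p .$$

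*Discarding an event of probability $n^{-5}$ lowers this bound by at most $16\rho^2n^{-5}$.*

**Comparison with the unweighted objective.** Let $\mathcal X_*$ be constant and $n\ge4$ even. In each mode, let $a_l=1$ on half the slices and $a_l=M\ge1$ on the rest. Then $Incoh(\mathcal S)\le\sqrt2$ for every $M$, so above the signal threshold our risk is about $3n/p$.

The first-order error of unweighted least squares is the tangent projection of $\mathcal N(e)=p^{-1}\sigma(e)\sum_{e_o=e}z_o$. At $(i,j,k)$, it gives coefficient $n^{-2}-2n^{-3}$ to each $\mathcal N(i,j',k')$ with $j'\ne j$ and $k'\ne k$. Its variance is therefore at least $M^4/(16pn^2)$ at each of the $n^3/8$ entries with three quiet slices. Its risk in noise units is at least $M^4n/(128p)$, which is worse by an unbounded factor.

## 5. Conclusion

Compounded slice normalization identifies an unknown product noise profile from about $n^{3/2}$ samples. Under condition (a), not knowing that profile costs nothing to first order. Three questions remain.

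- *Rank dependence.* Our polynomial factors are far too large for practice, and we report no experiments.
- *Tangent steps.* We do not know whether the cheaper PRGD step can replace the spectral step of Algorithm 1.
- *Weak coherent signals.* Condition (b) is stronger than the spectral threshold when $p\gg n^{-3/2}$. We also do not claim instance optimality in that case.

## A. Appendix

Since $p\le1$, enlarging the exponent in the sampling condition makes $n$ as large as we wish. It also makes any fixed power of $r\log n/\alpha$ smaller than $n^{0.01}$. We use this throughout, together with the following standard facts.

**(F1)** A finite family spanning at most $s$ dimensions has at most $s$ members that express every member with coefficients in $[-1,1]$. To see this, take a basis of maximal volume and use Cramer's rule. Hence a tensor of multilinear rank at most $s$, with entries bounded by $M$, is a sum of $s^3$ product tensors bounded by $M$.

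**(F2)** Let $\boldsymbol E$ be symmetric and $\operatorname{rank}\boldsymbol L\le s$. If $\boldsymbol Q$ holds the top $s$ eigenvectors of $\boldsymbol L\boldsymbol L^\top+\boldsymbol E$, then $\|(\boldsymbol I-\boldsymbol Q\boldsymbol Q^\top)\boldsymbol L\|^2\le2\|\boldsymbol E\|$, by Weyl's inequality.

**(F3)** (Tropp, 2012.) Consider independent centered matrices with dimensions at most $n$, norms at most $L$ and total variance parameter $\nu$. Their sum has norm at most $C(\sqrt{\nu\log n}+L\log n)$ with probability at least $1-n^{-20}$.

**(F4)** (Pollack & Roy, 1993.) A list of $N\ge P\ge2$ polynomials of degree at most $k$ in $P$ variables has at most $(CkN/P)^P$ sign patterns.

### Proof of Proposition 3.1

Hölder's inequality gives

$$\operatorname{rms}(g')^2\le\prod_l\Big(\frac1n\sum_i\frac{s_{l,i}^2}{\epsilon+s_{l,i}^2}\Big)^{1/3}\le1 .$$

For the identity, use $-\log x=\varphi(x)-(x-1)$ and $n^{-1}\sum_is_{l,i}^2=\operatorname{rms}(g)^2$. ∎

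### Lemmas for Theorem 4.1

Put $\xi_s(e)=q^{-1}\sum_{e_o=e}z_o^s$. Its mean is $\bar\xi_s=1,0,1$ for $s=0,1,2$. Let $\boldsymbol J$ be the all-ones matrix.

**Lemma A.1.** *Let $n^{-0.1}\le\theta<1$ and $Cr\ell^2/\theta\le K\le\sqrt n$. With probability at least $1-n^{-10}$, the following hold in every mode.*

1. *All $|z_o|\le\ell$, and every slice has at most $2qn^2$ observations.*
2. *$|\langle\xi_s-\bar\xi_s,f\rangle|\le\theta n^3$ for $s\le2$ and all product tensors with $|f|\le1$.*
3. *For $s,s'\in\{0,1\}$ and all $f_1,\dots,f_4\in[-1,1]^n$,*
$$\Big|\sum_{i\ne i',\,j,k}\big(\xi_s(i,j,k)\xi_{s'}(i',j,k)-\bar\xi_s\bar\xi_{s'}\big)f_1(i)f_2(i')f_3(j)f_4(k)\Big|\le\theta n^4 .$$
4. *The off-diagonal part $\boldsymbol\Gamma$ of $\mathscr M_1(\xi_0)\mathscr M_1(\xi_0)^\top$ satisfies $\|\boldsymbol\Gamma-n^2\boldsymbol J\|\le\theta n^3$.*
5. *Suppose $\mathcal D$ has multilinear rank at most $2r$, $v$ is a positive product tensor, and $|\mathcal D(e_o)+v(e_o)z_o|\le1$ for all $o$. Then at most $n^{2.6}$ entries have $|\mathcal D|>1$ or $v>4$.*

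*Proof.* Since $qn\le1$, a given fiber has at most $\ell$ observations, all with $|z_o|\le\ell$, except with probability $n^{-40}$. This and a Chernoff bound give item 1. Below we set a summand to zero when its entry or fiber violates these bounds. By Cauchy–Schwarz, this changes each total mean by less than one.

By multilinearity, items 2 and 3 need only be checked for sign vectors, of which there are at most $2^{4n}$. In item 2, multiply by $q$. The independent entry terms are bounded by $\ell^3$ and have second moment $O(q)$. Bernstein's inequality gives failure probability $2\exp(-c\theta^2qn^3/\ell^3)$.

In item 3, multiply by $q^2$. The independent fiber terms are bounded by $\ell^4$ and have absolute mean at most $q^2n^2$. The failure probability is $2\exp(-c\theta^2K^2n/\ell^4)$. Both bounds allow the union over sign vectors.

For item 4, $q^2\boldsymbol\Gamma$ is a sum over fibers of symmetric nonnegative matrices with row sums at most $\ell^2$. The expected square of each has row sums at most $\ell^2q^2n$. Apply (F3) with $L=2\ell^2$ and $\nu=\ell^2K^2$, and note that $\mathbb E\boldsymbol\Gamma=n^2(\boldsymbol J-\boldsymbol I)$.

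For item 5, consider the sets $\{\mathcal D>1\}$, $\{\mathcal D<-1\}$ and $\{|\mathcal D|\le1,v>4\}$. Applying (F4) to the Tucker parameters of $\mathcal D$ and the factors of $v$ leaves at most $\exp(Cnr\log n)$ possibilities for them. They can contain no observation with, respectively, $z\ge0$, $z\le0$ and $|z|\ge1/2$. By the moment assumptions, each of these noise events has probability at least $c$. A fixed set of at least $n^{2.6}/3$ entries avoids such observations with probability at most $\exp(-cKn^{1.1})$. Take a union bound. ∎

The rest of this appendix is deterministic on this event. Write $\mathcal D=w(\mathcal X_*-\mathcal X)$ and $v=w\sigma$, so that $g_o=\mathcal D(e_o)+v(e_o)z_o$.

**Lemma A.2.** *If all $|g_o|\le M$, then $|\mathcal D|\le8r^3M$ and $v\le4M$ off a set $B_0$ of at most $n^{0.9}$ slices.*

*Proof.* Scale to $M=1$, and draw $b=\lfloor n^{1/8}\rfloor$ independent uniform pivots per mode. The pivot block meets the exceptional entries of item 5 with probability at most $b^3n^{-0.4}<1/2$.

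Put a slice in $B_0$ if its factor of $v$ exceeds that of every pivot in its mode. Also put it in $B_0$ if its slice of $\mathcal D$ is not a combination of at most $2r$ pivot slices with coefficients in $[-1,1]$. By (F1) and exchangeability, a uniform slice belongs to $B_0$ with probability at most $(2r+1)/(b+1)$. Hence $\mathbb E|B_0|\le n^{0.9}/2$.

Some choice of pivots therefore has a clean block and $|B_0|\le n^{0.9}$. Expanding in these pivots gives both bounds. ∎

**Lemma A.3.** *There are choices of $h$, $1/\theta$ and $K$, each a fixed power of $r\log n/\alpha$, with $\theta\le\gamma$ and the following property. If all $|g_o|\le H$ and $\mathcal D_0$ is $\mathcal D$ set to zero on $B_0$, then $\|\mathcal Y-\mathcal D_0\|_F\le\varrho$.*

*Proof.* Let $v_0$ be $v$ set to zero on $B_0$. By (F1), $\mathcal D_0$ and $v_0$ are sums of product tensors whose sup norms total at most $H_1=70r^6H$. Off $B_0$ we have $\mathcal G=\mathcal D_0\xi_0+v_0\xi_1$, and everywhere $|\mathcal G|\le H\xi_0$. Items 1 and 2 give

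$$|\langle\mathcal G-\mathcal D_0,f\rangle|\le3H_1\theta n^3\quad\text{for all product tensors }|f|\le1. \tag{4}$$

Let $\boldsymbol E$ be the off-diagonal Gram matrix of Step 1 minus $\mathscr M_l(\mathcal D_0)\mathscr M_l(\mathcal D_0)^\top$. We claim that

$$|\boldsymbol f^\top\boldsymbol E\boldsymbol f'|\le CH_1^2\theta n^4\qquad(\boldsymbol f,\boldsymbol f'\in[-1,1]^n). \tag{5}$$

For pairs of entries avoiding $B_0$, expand into product tensors and use item 3. Pairs meeting $B_0$ contribute at most $4H^2(n^{3.9}+\theta n^4)$, by item 3 applied to indicators. The omitted diagonal contributes at most $H_1^2n^3$. This proves (5).

We pass to the operator norm by the usual split into light and heavy coordinates. Call a coordinate of a unit vector heavy if it exceeds $L/\sqrt n$ in absolute value. The heavy part has $\ell_1$ norm at most $\sqrt n/L$. Use (5) for the light parts. For the other terms, use item 4 and the entrywise bound $|\boldsymbol E|\le H_1^2(\boldsymbol\Gamma+n^2\boldsymbol J)$. With $L=\theta^{-1/3}$,

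$$\|\boldsymbol E\|\le CH_1^2n^3(L^2\theta+L^{-1}+\theta)\le CH_1^2\theta^{1/3}n^3 .$$

There are now three errors. Projecting $\mathcal D_0$ onto the $\boldsymbol Q_l$ is controlled by (F2). Zeroing rows affects at most $6rn/h$ slices, on which $|\mathcal D_0|\le H_1$. Finally, (4) bounds each entry of $(\mathcal G-\mathcal D_0)\times_l\widetilde{\boldsymbol Q}_l^\top$. Together,

$$\|\mathcal Y-\mathcal D_0\|_F\le CH_1n^{3/2}\big(\sqrt r\,\theta^{1/6}+\sqrt{r/h}+(rh)^{3/2}\theta\big).$$

Choose $h$ and then $\theta\le\gamma$ to make this at most $\varrho$. Choose $K$ as in Lemma A.1. ∎

**Lemma A.4.** *If all $|g_o|\le H$ at the start of a round, then $\|\mathscr H_r(\mathcal W)-\mathcal W\|_F\le14\varrho$ after Step 2.*

*Proof.* By Lemma A.3, $\mathcal W-w\mathcal X_*$ has Frobenius norm at most $\varrho$ off $B_0$. Halving slices preserves this.

Split an unfolding $\boldsymbol M$ of $\mathcal W$ into its rows $\boldsymbol M_b$ in $B_0$ and its other rows $\boldsymbol M_g$. Put $\boldsymbol F=\boldsymbol M_g^\top\boldsymbol M_g+\varrho^2\boldsymbol I$. The leverages in $B_0$ sum to at most $1/2$. Hence $\boldsymbol M^\top\boldsymbol M+\varrho^2\boldsymbol I\preceq2\boldsymbol F$, and $\operatorname{tr}(\boldsymbol M_b\boldsymbol F^{-1}\boldsymbol M_b^\top)\le1$. Therefore

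$$\boldsymbol M_b=\boldsymbol Z\boldsymbol M_g+\varrho\boldsymbol Z',\qquad\|\boldsymbol Z\|_F^2+\|\boldsymbol Z'\|_F^2\le1,$$

where $\boldsymbol Z=\boldsymbol M_b\boldsymbol F^{-1}\boldsymbol M_g^\top$ and $\boldsymbol Z'=\varrho\boldsymbol M_b\boldsymbol F^{-1}$.

The map $\boldsymbol L_l:\boldsymbol x\mapsto(\boldsymbol x_g,\boldsymbol Z\boldsymbol x_g)$ ignores $B_0$, has norm at most $\sqrt2$, and moves $\mathcal W$ by at most $\varrho$. Telescoping gives

$$\|\mathcal W-(w\mathcal X_*)\times_{l=1}^3\boldsymbol L_l\|_F\le(1+\sqrt2+2+2\sqrt2)\varrho\le8\varrho .$$

The comparison tensor has multilinear rank at most $r$, and $8\sqrt3<14$. ∎

### Proof of Theorem 4.1

**Invariants.** We show that every round starts with

$$\max_o|g_o|\le H,\qquad\operatorname{rms}(g)\le1,\qquad|\mathcal D|\le\gamma\ \text{ off a set }B\text{ of at most }\gamma n\text{ slices}. \tag{6}$$

Initially this follows from Lemma A.2.

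After Step 3, the restriction of $\mathcal D$ off $B_0$ has multilinear rank at most $2r$ and norm at most $15\varrho$. Enlarge $B_0$ to a set $B^+$ by adding the slices where its orthonormal factors have squared row norm above $12r/(\gamma n)$. Then $|B^+|\le\gamma n$, and

$$|\mathcal D|\le15\varrho\,(12r/\gamma n)^{3/2}=\gamma\sqrt\epsilon\quad\text{off }B^+. \tag{7}$$

Step 4 preserves (7). Update (3) multiplies each entry of $w$ by at most $\epsilon^{-1/2}$. Together with Proposition 3.1, this restores (6).

We record two consequences. First, at the start of a round, take in each mode the $\lceil\eta n\rceil$ slices outside $B$ with the largest factors of $v$. On their box, $q^{-1}\sum z_o^2\ge\eta^3n^3/2$ by item 2, and $v|z_o|\le|g_o|+\gamma$. So the minimum of $v$ on that box is at most $2\eta^{-3/2}$. Hence

$$v\le2\eta^{-3/2}\quad\text{off at most }4\eta n\text{ slices}. \tag{8}$$

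Second, weights only decrease in Steps 1–4. The residuals $g^+$ after Step 4 thus satisfy $|g_o^+|\le|g_o|+2\gamma$ off $B\cup B^+$. There are at most $4\gamma qn^3$ other observations, each with $|g_o^+|\le H$. It follows that

$$\operatorname{rms}(g^+)^2\le(1+3\gamma+2H\sqrt\gamma)^2\le1+\epsilon. \tag{9}$$

**Termination.** Let $w^0$ be the initial weight, and set $\Phi=n^{-3}\sum_e\log(w(e)/w^0(e))$. By (9) and Proposition 3.1, each application of (3) raises $\Phi$ by at least $3\epsilon$.

Before Step 4, every $|g_o|\le H+\|\mathcal Y\|_F+14\varrho\le n^2$. By (7) and (8), every violating observation meets a fixed set of at most $5\eta n$ slices. A slice halved $\lceil2\log_2n\rceil$ times contains no further violation. So Step 4 lowers $\Phi$ by at most $C\eta\log n\le\epsilon/2$.

To account for Step 2, follow the potential

$$\Psi=\sum_l\log\det(\boldsymbol I+\varrho^{-2}\boldsymbol M_l^\top\boldsymbol M_l)\ge0,$$

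where $\boldsymbol M_l$ unfolds the current scaled tensor, either $w\mathcal X$ or $\mathcal W$. It starts at zero and changes as follows.

- Step 1 raises it by at most $Cr\log n$, because the ranks are at most $3r$ and $1+(x+a)^2\le(1+x^2)(1+a)^2$ for $x,a\ge0$.
- Each halving in Step 2 lowers it by at least $\frac38n^{-0.9}$, by the matrix determinant lemma. The terms of the other modes cannot increase.
- Steps 3 and 4 apply contractions in each mode, so they cannot raise it.
- Update (3) raises it by at most $3r\log(1/\epsilon)$.

The first $T$ rounds therefore contain at most $CTrn^{0.9}\log n$ halvings in Step 2. These lower $\Phi$ by at most $T\epsilon/2$. After $T$ complete rounds, $\Phi\ge2\epsilon T$.

On the other hand, (8) gives $w/w^0\le nR$ outside a fraction $4\eta$ of the entries, and $w/w^0\le\epsilon^{-T/2}$ everywhere. Thus

$$2\epsilon T\le\log(nR)+2\eta T\log(1/\epsilon)\le\log(nR)+\epsilon T,$$

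so $T\le\epsilon^{-1}\log(nR)$. The same estimates bound the lengths of the inner loops.

**Accuracy.** At termination, $|x-1|\le C(\sqrt{\varphi(x)}+\varphi(x))$ gives $n^{-1}\sum_{l,i}|s_{l,i}^2-1|\le C\sqrt\epsilon$.

Apply Lemma A.2 to the final state. Let $u$ be $v^2$ set to zero on the resulting slices and on $B^+$. It is a product tensor bounded by $16H^2$. By (7),

$$(qn^3)^{-1}\sum_o|g_o^2-u(e_o)z_o^2|\le C\gamma H^2\le\epsilon .$$

Let $\bar u_l(i)$ be the mean of $u$ over slice $(l,i)$, and $\bar u$ its overall mean. Apply item 2 with $s=2$ to $u/(16H^2)$ multiplied by arbitrary signs along mode $l$. This yields

$$n^{-1}\sum_{l,i}|\bar u_l(i)-1|\le C\sqrt\epsilon .$$

Hence $|\bar u-1|\le C\sqrt\epsilon$, and $|\bar u_l(i)-1|\le\epsilon^{1/4}$ for all but $C\epsilon^{1/4}n$ slices. Since $u$ is a product tensor,

$$u(i,j,k)=\bar u_1(i)\bar u_2(j)\bar u_3(k)/\bar u^2 .$$

Off the exceptional slices, $u$ is therefore nonzero and $v^2=u=1+O(\epsilon^{1/4})$. There (7) gives $|\mathcal X-\mathcal X_*|=\sigma|\mathcal D|/v\le2\gamma\sigma$. The choice $\epsilon=c\alpha^4$ completes the proof. ∎

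## B. Appendix

We need one more fact.

**(F5)** Let $\boldsymbol x_0,\dots,\boldsymbol x_b$ be i.i.d. vectors in a space of dimension at most $r$, and let $\pi$ be the ordinary leverage of $\boldsymbol x_0$ among them. By exchangeability, $\mathbb E\pi\le r/b$. If $\pi<1$, the corresponding row of the hat matrix expresses $\boldsymbol x_0$ in the other vectors with squared coefficient norm $\pi/(1-\pi)$.

### Proof of Lemma 4.3

**Units.** Condition on the event of Theorem 4.1, and call its nonexceptional slices *good*. We can factor $\sigma$ so that $|w_la_l-1|\le3\alpha$ on good slices. Put $\tilde a_l=1/w_l$ there and $\tilde a_l=a_l$ elsewhere.

Divide the data and $\mathcal X$ by $\tilde a_1\otimes\tilde a_2\otimes\tilde a_3$, and multiply $w_l$ by $\tilde a_l$. This divides the outputs $\boldsymbol k$ and $t$ of slice $(l,i)$ by $\tilde a_l(i)$, so it does not affect the claims. We may thus assume that $\sigma=1+O(\alpha)$, and that $w_l=1$ on good slices and $|\mathcal X-\mathcal X_*|\le2\alpha$ on the good box. Passing between $\mathcal S$ and $\mathcal X_*$ now changes singular values and coefficient norms by at most a factor of two.

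**The box.** A slice of $\mathcal S$ is *represented* if it is a combination of the pivot slices with coefficient norm at most one. It is *easy* if this happens with probability at least $0.999$. Let $\mathbb B$ be the box of easy slices.

By (F5), a uniform slice is unrepresented with probability at most $2r/m$. So at most $2000rn/m\le\delta n$ slices per mode are not easy.

In case (a), every slice is easy. The empirical second moment of the pivot rows of $\sqrt n\,\boldsymbol U_l$ has expected squared Frobenius distance at most $\mu^2r^2/m$ from $\boldsymbol I$. With probability $0.999$ it is at least $\boldsymbol I/2$. Every slice then has squared coefficient norm at most $2\mu^2r/m\le1$.

**One trial.** Fix a slice, say in mode 1. Let $\boldsymbol A$ be the submatrix of $\mathscr M_1(\mathcal X_*)$ corresponding to $\widehat{\boldsymbol A}$. Let $\boldsymbol\zeta$ be the noise in the $m'$ observations. Let $\boldsymbol k_*$ be the minimum-norm vector expressing this slice of $\mathcal X_*$ in the pivot slices. With probability at least $0.99$, all of the following hold.

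1. All pivots, and both indices of every sampled column, are good. This fails with probability at most $(3m+2m')\alpha$. It implies $\|\boldsymbol A-\widehat{\boldsymbol A}\|\le2\alpha\sqrt{mm'}\le1/2$.
2. The unfolded pivot block of $\mathcal X_*$ equals $\boldsymbol A\boldsymbol\beta$, with $\|\boldsymbol\beta\|_F\le Cm\sqrt{r/m'}$. Apply (F5) to its $m^2$ columns, and Markov's inequality to the sum of their leverages.
3. $\big|\|\boldsymbol\zeta\|/\sqrt{m'}-1\big|\le\delta/4$, and the projection of $\boldsymbol\zeta$ onto the row space of $\widehat{\boldsymbol A}$ has norm at most $C\sqrt r$. These follow from Chebyshev's and Markov's inequalities, since $\operatorname{rank}\widehat{\boldsymbol A}\le r$.
4. If the slice is easy, then $\boldsymbol k_*$ exists and $\|\boldsymbol k_*\|\le2$.
5. In case (b), $\lambda_{r_1}(\boldsymbol A)\ge10$. In particular, $\boldsymbol k_*$ exists and lies in the column space of $\boldsymbol A$.

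To justify item 5, note that with probability at least $1-6r/(\delta m)$, the represented slices form a box omitting at most $\delta n$ slices per mode. On that box, $\mathcal S$ is its pivot block multiplied by three matrices of norm at most $\sqrt n$. Condition (b) then gives $\lambda_{r_1}\ge\delta$ for the unfolded pivot block of $\mathcal S$. By item 2, $\lambda_{r_1}(\boldsymbol A)\ge\delta/(2\|\boldsymbol\beta\|)\ge10$.

Call the trial *successful* for this slice when these items hold. With $\boldsymbol Z=(\widehat{\boldsymbol A}\widehat{\boldsymbol A}^\top+\boldsymbol I)^{-1}$,

$$\boldsymbol k-\boldsymbol k_*=-\boldsymbol Z\boldsymbol k_*+\boldsymbol Z\widehat{\boldsymbol A}\big((\boldsymbol A-\widehat{\boldsymbol A})^\top\boldsymbol k_*+\boldsymbol\zeta\big).$$

We have $\|\boldsymbol Z\widehat{\boldsymbol A}\|\le1/2$, while $\boldsymbol Z$ and $\widehat{\boldsymbol A}^\top\boldsymbol Z\widehat{\boldsymbol A}$ are contractions. Hence

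$$\|\boldsymbol k-\boldsymbol k_*\|+\|\boldsymbol A^\top(\boldsymbol k-\boldsymbol k_*)\|+\|\boldsymbol y-\widehat{\boldsymbol A}^\top\boldsymbol k-\boldsymbol\zeta\|\le C(\|\boldsymbol k_*\|+\sqrt r). \tag{10}$$

For an easy slice, this gives $t\le1+\delta$ once $C_0$ is large.

In case (b), write $\boldsymbol k_*=\boldsymbol A\boldsymbol x$ with $\|\boldsymbol x\|\le\|\boldsymbol k_*\|/10$. Since $\|\boldsymbol Z\boldsymbol A\|\le1$, the identity gives $\|\boldsymbol k-\boldsymbol k_*\|\le\|\boldsymbol k_*\|/2+C\sqrt r$. Thus $\|\boldsymbol k_*\|\le2\|\boldsymbol k\|+C\sqrt r$.

In both cases, $\|\boldsymbol k_*\|\le C\sqrt r\,(t+1)$. By (10) and item 3, $t\ge1-\delta/4-\delta(t+1)/8$, so $t\ge1-\delta$. Consequently $\|\boldsymbol k\|$, $\|\boldsymbol k_*\|$ and the left side of (10) are all at most $C\sqrt r\,t$.

Suppose a trial is successful for all three slices through an entry. Replace the pivot block by the true one, and then replace each $\boldsymbol k$ by $\boldsymbol k_*$ using item 2. The candidate's error at that entry is at most

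$$Cr^{3/2}\big(\alpha m^{3/2}+m\sqrt{r/m'}\big)t_1t_2t_3\le\delta t_1t_2t_3. \tag{11}$$

**Aggregation.** For a fixed slice, the trials are independent. With probability at least $1-n^{-10}$, every slice has enough observations and at least $95\%$ successful trials. Then $\tau_l\ge1-\delta$ everywhere, and $\tau_l\le1+\delta$ on easy slices. For each entry, at least $55\%$ of the trials are successful with $t\le\tau_l$ in all three modes. By (11), the median has error at most $\delta\tau$. ∎

### Proof of Theorem 4.2

It suffices to prove the bound with $1+C\delta$ for small $\delta$, and then replace $\delta$ by $c\delta$. Condition on Lemma 4.3 and put $\mathcal S'=\mathcal X_*/\tau$. Let $\lambda=\lambda(\mathcal S)$ in case (a) and $\lambda=\lambda^{(\delta)}(\mathcal S)$ in case (b). Restricting to $\mathbb B$ shows that $\lambda(\mathcal S')\ge\lambda/2$.

**Noise bounds.** For a batch of rate $p'$ we have $\mathcal T=\mathcal S'+\mathcal N$. The entries of $\mathcal N$ are independent and centered, with variance

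$$\frac{\sigma^2+(\mathcal X_*-\mathcal X^0)^2}{p'\tau^2}\le\frac{1+C\delta}{p'}. \tag{12}$$

Fix a mode, and write $\boldsymbol N_j$ for the unfolded noise of $\mathcal T_j$. Except with probability $n^{-40}$, a fiber has at most $\ell(np'+1)$ observations, at most $\ell$ per entry, and all with $|z_o|\le\ell$. Its column in $\boldsymbol N_j$ then has squared norm at most

$$C\ell^4(n/p'+1/p'^2)\le C\ell^4n^{3/2}/p'.$$

Truncate as in Lemma A.1 and apply (F3) over columns. The variance parameter of $\boldsymbol N_1\boldsymbol N_2^\top$ is $O(n^3/p'^2)$. For $\boldsymbol O$ independent of $\boldsymbol N_j$, with at most $r^2$ orthonormal columns, that of $\boldsymbol N_j\boldsymbol O$ is $O(n/p')$. Each of the bounds

$$\|\boldsymbol N_1\boldsymbol N_2^\top\|\le\omega^2,\qquad\|\boldsymbol N_j\boldsymbol O\|\le\omega,\qquad\text{where }\omega=C\ell^3n^{3/4}(\delta p)^{-1/2},$$

therefore fails with probability at most $2n^{-20}$. Let $\mathsf E$ be the event that Lemma 4.3 and the instances used below all hold. Either hypothesis of the theorem gives $6\omega/\lambda\le\delta/r$.

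**Initial subspaces.** Take a compact SVD $\boldsymbol M=\mathscr M_1\mathcal S'=\boldsymbol U\boldsymbol\Sigma\boldsymbol W^\top$, and put $\boldsymbol F=(\boldsymbol N_1+\boldsymbol N_2)\boldsymbol W/2$. The matrix in Step 1 equals

$$(\boldsymbol U\boldsymbol\Sigma+\boldsymbol F)(\boldsymbol U\boldsymbol\Sigma+\boldsymbol F)^\top-\boldsymbol F\boldsymbol F^\top+\operatorname{sym}(\boldsymbol N_1\boldsymbol N_2^\top).$$

By (F2), $\|(\boldsymbol I-\boldsymbol V_1\boldsymbol V_1^\top)\boldsymbol U\boldsymbol\Sigma\|\le3\omega$. So in each mode, every principal angle between $\boldsymbol V_l$ and the true factor space has sine at most $\delta$.

**Refined subspaces.** Put $\boldsymbol O=\boldsymbol V_2\otimes\boldsymbol V_3$, $\boldsymbol M'=\boldsymbol M\boldsymbol O$ and $\boldsymbol N'=\boldsymbol N_3\boldsymbol O$. The matrix $\boldsymbol W^\top\boldsymbol O$ has full row rank, with singular values at least $1-\delta^2$. Hence $\lambda_{r_1}(\boldsymbol M')\ge\lambda/3$, and

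$$\|(\boldsymbol I-\boldsymbol\Pi_1)\boldsymbol M\|_F\le(1-\delta^2)^{-1}\|(\boldsymbol I-\boldsymbol\Pi_1)\boldsymbol M'\|_F .$$

Let $\boldsymbol P$ project onto the row space of $\boldsymbol M'$. Let $\widehat{\boldsymbol P}$ project onto the top $r_1$ right singular vectors of $\boldsymbol M'+\boldsymbol N'$. Since $\|\boldsymbol M'(\boldsymbol I-\widehat{\boldsymbol P})\|\le2\omega$, we have $\|(\boldsymbol I-\widehat{\boldsymbol P})\boldsymbol P\|\le6\omega/\lambda\le\delta/r$. Moreover,

$$(\boldsymbol I-\boldsymbol\Pi_1)\boldsymbol M'=(\boldsymbol M'+\boldsymbol N')(\boldsymbol I-\widehat{\boldsymbol P})\boldsymbol P-(\boldsymbol I-\boldsymbol\Pi_1)\boldsymbol N'\boldsymbol P .$$

The Eckart–Young theorem gives $\|(\boldsymbol M'+\boldsymbol N')(\boldsymbol I-\widehat{\boldsymbol P})\|_F\le\|\boldsymbol N'\|_F$. On $\mathsf E$, it follows that

$$\|(\boldsymbol I-\boldsymbol\Pi_1)\boldsymbol M'\|_F\le\|\boldsymbol N'\boldsymbol P\|_F+(\delta/r)\|\boldsymbol N'\|_F .$$

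Both $\boldsymbol O$ and $\boldsymbol P$ are independent of $\boldsymbol N_3$. By (12), $\mathbb E\|\boldsymbol N'\boldsymbol P\|_F^2\le(1+C\delta)nr_1/p$ and $\mathbb E\|\boldsymbol N'\|_F^2\le Cnr^2/p$. Thus, in each mode,

$$\mathbb E\big[\mathbf 1_{\mathsf E}\|(\boldsymbol I-\boldsymbol\Pi_l)\mathscr M_l\mathcal S'\|_F^2\big]\le(1+C\delta)nr_l/p .$$

**Total risk.** By orthogonality,

$$\|\widehat{\mathcal X}/\tau-\mathcal S'\|_F^2\le\sum_l\|(\boldsymbol I-\boldsymbol\Pi_l)\mathscr M_l\mathcal S'\|_F^2+\|\mathcal N_4\times_{l=1}^3\boldsymbol\Pi_l\|_F^2 .$$

The last term has expectation at most $2r^3/(\delta p)\le\delta n/p$. Finally, $n\sum_lr_l\le(1+\delta)d$, and $\tau\le(1+C\delta)\sigma$ on $\mathbb B$. The running time follows from the termination argument in Appendix A. ∎

### Proof of Proposition 4.4

Write $\mathcal S=\mathcal C\times_{l=1}^3\boldsymbol U_l$ and $\boldsymbol C_l=\mathscr M_l\mathcal C$. For $\boldsymbol\Theta_l\in\mathbb R^{(n-r_l)\times r_l}$, define

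$$\mathcal S(\Theta)=\mathcal C\times_{l=1}^3\big(\boldsymbol U_l+\boldsymbol U_{l,\perp}\boldsymbol\Theta_l(\boldsymbol C_l\boldsymbol C_l^\top)^{-1/2}\big).$$

Restrict the $d'$ coordinates of $\Theta$ to $[-b,b]$, where $b=1/(\delta\sqrt p)$. Each factor perturbation then has norm at most $\rho/\lambda(\mathcal S)\le\delta$.

The part of $\mathcal S(\Theta)$ that is linear in $\Theta$ is an isometry, and its range is orthogonal to all other terms. Hence $\|\mathcal S(\Theta)-\mathcal S\|_F\le2\rho$. Projecting onto that range turns any estimator of $\mathcal S(\Theta)$ into an estimator of $\Theta$ with no larger error.

The Fisher information of coordinate $j$ is $p\|\partial_j\mathcal S(\Theta)\|_F^2\le p(1+\delta^2)^2$. Give the coordinates independent priors with density $b^{-1}\cos^2(\pi x/2b)$, whose information is $\pi^2\delta^2p$. The van Trees inequality (Gill & Levit, 1995) bounds each coordinate's Bayes risk below by the reciprocal of the sum of these two informations. Summing over coordinates gives $(1-13\delta^2)d'/p$.

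For the last claim, project the estimator onto the ball of radius $2\rho$ about $\mathcal S$. This does not increase its loss, and makes the loss at most $16\rho^2$. ∎

## References

- Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- Cai, C., Poor, H. V. and Chen, Y. Uncertainty quantification for nonconvex tensor completion. IEEE Trans. Inf. Theory, 2023.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. Uniform sampling for matrix approximation. ITCS, 2015.
- Darroch, J. N. and Ratcliff, D. Generalized iterative scaling for log-linear models. Ann. Math. Statist., 1972.
- De Lathauwer, L., De Moor, B. and Vandewalle, J. A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl., 2000.
- Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
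- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality. Bernoulli, 1995.
- He, H. and Cheng, G. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.
- Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.
- Landa, B., Strino, F., Parisi, F., Li, R. and Kluger, Y. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784, 2026.
- Li, J., Simchi-Levi, D. and Sun, W. W. LLM evaluation as tensor completion. arXiv:2604.05460, 2026.
- Ma, W. and Xia, D. Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. Preprint, 2024.
- Montanari, A. and Sun, N. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.
- Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
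- Ritscher, K. and Llosa-Vite, C. Heteroskedastic canonical polyadic tensor decomposition. arXiv:2610.00498, 2026.
- Tang, R., Chhor, J., Klopp, O., Tsybakov, A. B. and Zhang, A. R. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Wang, S., Zhang, T. and Zhang, Z. Adjusting leverage scores by row weighting. arXiv:1412.7938, 2014.
- Xia, D. and Yuan, M. On polynomial time methods for exact low-rank tensor completion. Found. Comput. Math., 2019.
- Xia, D., Yuan, M. and Zhang, C.-H. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. Ann. Statist., 2021.
- Zhang, A. Cross: efficient low-rank tensor completion. Ann. Statist., 2019.
- Zhang, Y., Bian, F., Zhang, X. and Cai, J.-F. Preconditioned Riemannian gradient descent algorithm for low-multilinear-rank tensor completion. ICML, 2025.
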